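\documentclass{amsart}
\usepackage{a4wide}
\usepackage{amssymb}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newtheorem{theorem}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title[The Quadratic Law of Channel Fragmentation]{The Quadratic Law of Channel Fragmentation in a Saturated Spectrum with Uniform Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A spectrum of unit width serves a queue that never empties. Request sizes are uniform on $(0,\alpha]$, residence times are exponential, and a request may be spread over several gaps. Coffman, Robert, Simatos, Tarumi and Zussman obtained a stability theorem for this model for each fixed $\alpha$, and ergodicity for $\alpha>1/2$. Their simulations indicated that the number of fragments grows like $\alpha^{-2}$. We prove this quadratic law. Under every scanning rule, $\alpha^2$ times the number of fragments and gaps has, in the long run, an exponential moment bounded uniformly in $\alpha$. Under every rule that orders the gaps without looking at the size of the request, a lower bound of the same order holds in the long run, outside an event of probability exponentially small in $1/\alpha$. Under Linear, Circular and Largest-First Scan, the chain observed at departures is geometrically ergodic for every $\alpha\in(0,1]$. Under Linear Scan, $\alpha^2$ times the stationary number of fragments converges to a positive constant as $\alpha\to0$.
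\end{abstract}

\maketitle

\section{Introduction}

A user of a Dynamic Spectrum Access system may transmit over several disjoint frequency bands. A request can then be served whenever the total free bandwidth is sufficient, wherever that bandwidth lies. The price is fragmentation: departures leave scattered gaps, later requests are cut to fit them, and every fragment has to be managed. Files stored as linked lists raise the same issue.

Coffman, Robert, Simatos, Tarumi and Zussman~\cite{CRSTZ} introduced a model of this effect, with a spectrum of width $1$, a saturated first-come-first-served queue, request sizes uniform on $(0,\alpha]$, and exponential residence times. Let $F$ and $G$ be the numbers of fragments and gaps, let $\sigma=F+G$, and let $(t_k)$ be the departure times. Their main result~\cite[Theorem~2]{CRSTZ} states that, for each $\alpha$, there is an $\eta>0$ such that
\[
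\sup_k \E_x\big(e^{\eta\sigma(t_k)}\big)<\infty
\]
for every initial state $x$. It does not say how the level of fragmentation depends on $\alpha$. Their simulations and a heuristic argument point to growth of order $\alpha^{-2}$, although only about $2/\alpha$ requests are in service. They prove that a stationary distribution exists when $\alpha>1/2$, which excludes the regime of small requests.

\subsection*{Main Results}
We prove four results for this model. Here $c$ and $C$ are positive constants that depend neither on $\alpha$ nor on the rule that scans the gaps.

First, for every scanning rule and every initial state (Theorem~\ref{thm:upper}),
\[
\limsup_{k\to\infty}\E_x\big(e^{c\alpha^2\sigma(t_k)}\big)\le C .
\]
Second, for a class of rules containing the three rules of~\cite{CRSTZ}, namely Linear Scan (LS), Circular Scan (CS) and Largest-First Scan (LFS), the chain observed at departures is geometrically ergodic for \emph{every} $\alpha\in(0,1]$ (Theorem~\ref{thm:erg}). The stationarity assumed in the 50\% rule of~\cite[Theorem~1]{CRSTZ} therefore holds for these rules.

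Third, the scale $\alpha^{-2}$ is optimal. For every rule whose ordering of the gaps ignores the size of the request, in particular for LS, CS and LFS (Theorem~\ref{thm:lower}),
\[
\limsup_{k\to\infty}\P_x\big(F(t_k)\le c\alpha^{-2}\big)\le Ce^{-c/\alpha}.
\]
So the advantage of LFS seen in the simulations is at most a constant factor.

Fourth, under LS in the stationary regime, $\alpha^2F$ converges in every $L^p$, $p<\infty$, to a constant $\beta\in(0,\infty)$ as $\alpha\to0$ (Theorem~\ref{thm:limit}). The constant is characterized through a fixed-point problem. We do not evaluate it.

The upper bound comes from following a single boundary between two fragments and showing that it lasts for $O(\alpha^{-2})$ departures. The lower bound uses a potential that measures how mixed the spectrum is at the scale $\alpha^2$.

\subsection*{Related Work}
The closest work is~\cite{CRSTZ}, which has a journal version~\cite{CRSTZ2}; theorem numbers refer to the former. We know of no earlier proof of the quadratic order or of ergodicity for $\alpha\le1/2$. From~\cite{CRSTZ} we take the bookkeeping of fragments and gaps, which goes back to Knuth's 50\% rule~\cite{Knuth}, and the idea of adding to a Lyapunov function a term that controls the number of channels. We do not use the drift criterion~\cite[Theorem~4]{CRSTZ}, because negative drift and an upper bound on the increments do not by themselves give exponential moments. For example, the chain on the nonnegative integers that jumps from $y\ge4$ to $0$ with probability $3/y$, and otherwise moves up by one, has a polynomial stationary tail.

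Kipnis and Robert~\cite{KR} studied the sizes of the requests in service, without their positions; Lemma~\ref{lem:sizes} recalls their invariant measure. Recent work on storage allocation concerns other models. Ernst, Stolyar and Wang~\cite{ESW} treat first-fit allocation of items that cannot be split. Bender et al.~\cite{Bender} allow splitting, and bound competitive ratios for worst-case request sequences.

Several of our tools are classical. We use Harris' theorem in the form of~\cite{HM}, exponential drift estimates in the manner of~\cite{Hajek}, and averaging over separated time scales as in~\cite{Kurtz}. The potential in the lower bound is a sum of Gini impurities. The contraction in Lemma~\ref{lem:local} is modelled on the one known for the input-output map of a single-server queue~\cite{Chang,MP}.

\subsection*{Organization of the Paper}
Section~\ref{sec:model} defines the model, and Section~\ref{sec:basic} collects elementary estimates. The upper bound and ergodicity are proved in Section~\ref{sec:stab}, the lower bound in Section~\ref{sec:lower}, and the limit law in Section~\ref{sec:limit}. Section~\ref{sec:conc} lists what remains open.

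\section{The Model}\label{sec:model}

\subsection*{System Model}
Put $M=1/\alpha\ge1$ and multiply all lengths by $M$. The spectrum is then $(0,M)$, and the request sizes are independent and uniform on $(0,1]$. A size is revealed when the request reaches the head of the queue. The head is admitted as soon as its size is at most the total free bandwidth. It holds its \emph{channel} for an independent exponential time of mean $1$, which is not known in advance. The maximal intervals of a channel are its \emph{fragments}, and the maximal free intervals are the \emph{gaps}.

At each admission a \emph{scanning rule} lists the gaps in some order. The request fills them in that order, and its last fragment is left-justified in the last gap used. The order may depend on the whole past, on the size of the request, and on independent randomization. The \emph{pointer} is the right end of the last fragment allocated. LS lists the gaps from left to right. CS lists them cyclically, starting with the gap at the pointer, or with the next gap if there is none there. LFS lists them by decreasing length, breaking ties from left to right.

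\begin{defi}
A rule is \emph{blind} if the order used for a request does not depend on the size of that request. A rule is \emph{regular} if the law of the order depends only on the present channels, the pointer and the size of the request, and if the leftmost gap is listed first whenever it is longer than every other gap and contains the pointer.
\end{defi}

LS, CS and LFS are blind and regular.

\subsection*{Notation and State Space}
A state $x$ consists of finitely many channels, listed in order of admission and each with finitely many fragments, the pointer, and the size $u$ of the head, which exceeds the free bandwidth $h$. We write $r$ for the number of channels and $d=u-h\in(0,1]$ for the \emph{deficit}. Since $r\ge1$ and $r\ge M-h>M-1$, we always have
\begin{equation}\label{eq:r}
r\ge M/2 .
\end{equation}

\emph{Step} $k$ consists of the departure at $t_k$ and the $A_k$ admissions that follow it. The departing channel is uniform among those present. The state after step $k$ is $X_k=X(t_k)$, and $\sigma_k,F_k,G_k,r_k,\dots$ refer to this state. The letters $c,C$ denote positive absolute constants that may change from line to line. The estimates for general rules hold, conditionally on the past, from any step onwards.

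\section{Cuts, Admissions, and Channels}\label{sec:basic}

Fragments and gaps are both called \emph{pieces}. A \emph{cut} is a point of $(0,M)$ that separates two pieces, so there are $\sigma-1$ cuts. An admission removes no cut and creates at most one, at the end of its last fragment. A departure creates no cut, and removes exactly the cuts between the departing channel and a gap. We say that cuts are \emph{born} and \emph{die}. A cut born at the place of a dead one is a new cut.

\begin{lemma}\label{lem:adm}
Condition on the past and on the departing channel. The number $A$ of admissions in the step satisfies $\P(A>n)\le1/n!$. Hence $\E A\le e$, and each exponential moment of $A$ is bounded by an absolute constant. If the head is admitted, each of the following events has probability at least $c$:
\begin{itemize}
\item[(S1)] $A\le4$, and the new head has size at most $1/2$;
\item[(S2)] $A\le7$, the requests admitted after the old head have size at most $1/2$, and the new deficit exceeds $1/2$.
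\end{itemize}
\end{lemma}

\begin{proof}
Let $s$ be the departing size and $U_1,U_2,\dots$ the sizes behind the head. If $s<d$ then $A=0$. Otherwise $A=\min\{n\ge1:U_1+\dots+U_n>s-d\}$, and $s-d<1$ gives the tail bound. Event (S1) occurs if $U_1,\dots,U_4\in(1/4,1/2)$. Event (S2) occurs if the revealed sizes lie in $(1/8,1/4)$ as long as the free bandwidth is at least $1/4$, and the next one lies in $(3/4,1)$.
\end{proof}

The number of channels is controlled by
\[
W=\exp\big(\theta(r-6M)-d\big),\qquad \theta=-\log(1-e^{-1})=0.458\ldots
\]
Note that $r>20M$ implies $W\ge e^{5M}>144$.

\begin{lemma}\label{lem:W}
We have $\E_xW_k\le(5/6)^kW_0+12$ and $\E_x(A_1W_1)\le CW_0$.
\end{lemma}

\begin{proof}
With the notation of the previous proof, $r_1=r_0+A-1$ and $d_1=d_0-s+\sum_{i\le A}U_i$. Thus
\[
W_1=W_0\,e^{s-\theta}\prod_{i\le A}e^{\theta-U_i}.
\]
Given $s$, the product is a stopped positive martingale started at $1$, so $\E_xW_1\le(1-e^{-1})W_0\,\E e^s$. If $r_0\ge6M$, then $\E e^s\le1+(e-1)\E s\le1+(e-1)/6$, which gives $\E_xW_1\le\frac56W_0$. Otherwise $W_0\le1$ and $\E_xW_1\le2$. Iteration proves the first claim. The second follows from $W_1\le W_0e^{1+\theta A}$ and Lemma~\ref{lem:adm}.
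\end{proof}

\section{Stability Results}\label{sec:stab}

\begin{theorem}\label{thm:upper}
There are absolute constants $c,C>0$ such that, for every $\alpha\in(0,1]$, every scanning rule, every initial state $x$ and every $k\ge0$,
\[
\E_x\big(e^{c\alpha^2\sigma(t_k)}\big)\le C+C_x\,e^{-c\alpha^2k},
\]
where $C_x<\infty$ depends only on $x$ and $\alpha$.
\end{theorem}

\begin{theorem}\label{thm:erg}
For every $\alpha\in(0,1]$ and every regular rule, $(X_k)$ has a unique stationary distribution $\pi$. There are $C_\alpha<\infty$ and $\rho_\alpha<1$ such that, for every $x$ and $k$,
\[
\|\P_x(X_k\in\cdot)-\pi\|_{\rm TV}\le C_\alpha\,\sigma(x)\big(1+W(x)\big)\,\rho_\alpha^k .
\]
The process $(X(t))$ is positive Harris recurrent.
\end{theorem}

Both proofs rest on an estimate for the lifetime of one cut.

\subsection*{Evolution of a Single Cut}
Call a living cut \emph{exposed} if the piece on its right is a gap. Otherwise the channel on its right is its \emph{holder}, and the cut is \emph{light} if the holder has size at most $1/2$. An exposed cut dies at the next step with probability $1/r$. The rule may try to keep a cut from being exposed by giving it large holders. The next lemma shows that it cannot always do so.

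\begin{lemma}\label{lem:cut}
Fix a cut in a state with $r\le20M$. Let $p$ be the probability that it dies within $42$ steps, and $p'$ the probability that it is alive and light after step $42$. There is an absolute constant $c_0\in(0,1)$ such that:
\begin{enumerate}
\item $p\ge c_0M^{-4}$;
\item if $M\ge200$ and the cut is light, then $p\ge c_0M^{-2}$;
\item if $M\ge200$, then $p+p'/M\ge c_0M^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prescribe departures and events of Lemma~\ref{lem:adm}, and stop if the cut dies. The number of channels stays below $20M+12$, so the departure of a named channel has probability at least $c/M$.

(1) Let the current holder leave at three successive steps, stopping as soon as a step ends with the cut exposed. If the first step has an admission, impose (S1). If the second has one, impose (S2). If the third step is reached, the cut is light and $d>1/2$, so this step has no admission and exposes the cut. One more named departure kills it.

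For (2) and (3) we may assume that the cut is not exposed, since otherwise $p\ge1/r$. The channels have total size more than $M-1$, and those smaller than $1/40$ contribute at most $M/2$. So at least $M/2-1$ channels have size at least $1/40$. At each step until the first admission, let one of them other than the holder leave. This takes at most $40$ steps. At each of them at least $M/4$ channels are eligible, so each has probability at least $1/80$. With probability at least $c$, therefore, a step with an admission occurs within $40$ steps while the holder stays.

(2) Impose (S2) at that step, and then let the holder leave. There is no admission, so the cut is exposed. One more named departure kills it.

(3) Impose (S1) at that step. Then let the holder leave, and impose (S2) if there is an admission. All requests admitted in this last step have size at most $1/2$. So, with probability at least $c/M$, the cut is dead, exposed or light at a stopping time at most $41$. If it is exposed, it dies at the next step with probability at least $c/M$. If it is light, then by~\eqref{eq:r} its holder stays through step $42$ with probability at least $1-84/M\ge1/2$.
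\end{proof}

\subsection*{A Lyapunov Function for a Cut}

\begin{proposition}\label{prop:life}
Let $\zeta$ be the step at which a given cut of the initial state dies. For every rule and every $k$,
\begin{equation}\label{eq:life}
\P_x(\zeta>k)\le C\big(1+W_0/M^2\big)e^{-ck/M^2}.
\end{equation}
If $k$ is a multiple of $42$, then also $\E_x(1+W_k;\,\zeta>k)\le CM^2(1+W_0)e^{-ck/M^2}$.
\end{proposition}

\begin{proof}
For constants $a\in[0,1/2]$ and $b\in(0,1]$, set
\[
\psi=1-\frac aM\ind{\text{the cut is light}},\qquad \Psi=\psi+\frac b{M^2}W
\]
while the cut is alive, and $\psi=\Psi=0$ afterwards. Write $\Delta$ for the expected change over $42$ steps. We show that, for a living cut,
\begin{equation}\label{eq:Psi}
\Delta\Psi\le-cM^{-2}(1+W),
\end{equation}
with $b$ bounded below by an absolute constant. The right side is at most $-cM^{-2}\Psi$, so both claims follow by iteration. By Lemma~\ref{lem:W},
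\[
\Delta\Psi\le\Delta\psi+bM^{-2}(12-W/6).
\]

Let first $M\ge M_0$, where $M_0\ge200$ is fixed below, and take $a=c_0/168$ and $b=ac_0/24$. If the cut is not light, then $\Delta\psi=-p-ap'/M$. If it is light, then $1-p'\le84/M$ by~\eqref{eq:r}, and
\[
\Delta\psi=-p+a(1-p')/M\le-p+c_0/(2M^2).
\]
When $r\le20M$, Lemma~\ref{lem:cut} gives $\Delta\psi\le-ac_0M^{-2}$ in both cases, so $\Delta\Psi\le-M^{-2}(ac_0/2+bW/6)$. When $r>20M$, we still have $\Delta\psi\le M^{-2}$. Choose $M_0$ with $be^{5M_0}/12\ge1+12b$. Then $\Delta\Psi\le-bM^{-2}W/12$.

If $M<M_0$, take $a=0$ and $b=c_0M_0^{-4}/24$. When $r\le20M$, Lemma~\ref{lem:cut}(1) gives $\Delta\psi\le-24b$. When $r>20M$, we have $\Delta\psi\le0$ and $12-W/6\le-W/12$. Inequality~\eqref{eq:Psi} follows in all cases.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:upper}}
Write $\sigma_k=1+I_k+N_k$, where $I_k$ counts the surviving initial cuts and $N_k$ the other cuts. For an integer $J\ge0$ we have $N_k\le B+O$. Here $B$ is the number of admissions in the last $\min(J,k)$ steps, and $O$ is the number of surviving cuts born at steps $1\le j\le k-J$.

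Lemma~\ref{lem:adm} gives $\E_xe^B\le e^{C_1J}$ with $C_1$ absolute. By~\eqref{eq:life} and Lemma~\ref{lem:W},
\[
\E_xO\le C\sum_{j\le k-J}e^{-c(k-j)/M^2}\big(1+(5/6)^jW_0\big)
\le CM^2e^{-c'J/M^2}\big(1+W_0e^{-c'k/M^2}\big),
\]
with $c'>0$ absolute. For $t\ge M^2$, take $J=\lfloor t/(4C_1)\rfloor$ and apply Markov's inequality to $e^B$ and to $O$:
\[
\P_x(N_k\ge t)\le e^{-t/4}+\frac{2\,\E_xO}{M^2}\le Ce^{-ct/M^2}\big(1+W_0e^{-ck/M^2}\big).
\]
Hence $\E_xe^{2\eta N_k/M^2}\le C(1+W_0e^{-ck/M^2})$ for an absolute $\eta>0$. Next, $I_k\le\sigma_0$, and~\eqref{eq:life} gives $\P_x(I_k>0)\le C\sigma_0(1+W_0)e^{-ck/M^2}$. So $\E_xe^{2\eta I_k/M^2}\le1+C_xe^{-ck/M^2}$. The inequality $2e^{v+v'}\le e^{2v}+e^{2v'}$ completes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:erg}}
For small $\alpha$ the spectrum never empties, so the regeneration used in~\cite{CRSTZ} is not available. We defragment the spectrum gradually instead, from left to right.

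\begin{lemma}\label{lem:small}
Fix $M$, an integer $K$ and a regular rule. There is a probability measure $\pi_*$ such that, for every sufficiently large $k$, some $c_k>0$ satisfies $\P_x(X_k\in\cdot)\ge c_k\pi_*$ for all $x$ with $\sigma(x)\le K$.
\end{lemma}

\begin{proof}
Put
\[
n=\lceil2M\rceil,\qquad w=\frac M{n+3/4},\qquad \varepsilon=\frac w{16(2K+4)} .
\]
Call a request \emph{small} if its size is in $(\varepsilon,2\varepsilon)$, and \emph{large} if its size is in $(w,w+w/(4n))$. Large sizes are less than $9w/8<1$. Let $\pi_*$ be the law of the following state. There are $n$ unfragmented channels, placed side by side from $0$ in order of admission, with the pointer at their right end. Their sizes and the size of the head are independent and uniform among large sizes. We prescribe departures and ranges of sizes that lead to this state.

\emph{First stage.} Let the initial channels and the initial head leave one after another, and let all revealed requests be small. This is possible because the head is admitted at the latest when the last initial channel leaves. Then let arbitrary channels leave until an admission occurs, which takes at most two steps. In that step, keep revealing small requests while the free bandwidth is at least $2\varepsilon$. The stage ends just before the next size is revealed.

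This stage has at most $K+3$ departures and $M/\varepsilon+3$ revealed sizes. Throughout the proof there are at most $r_*=K+1+M/\varepsilon$ channels. So the probability of the stage is bounded below in terms of $K$ and $M$. At its end all channels are small and $h<2\varepsilon$. The quantity $\sigma-r$ does not increase at an admission, and it increases by at most one at a departure. Hence at most $2K+3$ channels have more than one fragment.

\emph{Second stage.} From now on all revealed requests are large, and the small channels leave in the order of their leftmost points. Let $S$ be the complement of the small channels still present. Let $t$ be the leftmost point of these channels, with $t=M$ if there are none. Then $(0,t)\subset S$. A point of $S$ beyond $t$ was, at the end of the first stage, either free or in a channel with several fragments. Therefore
\begin{equation}\label{eq:junk}
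|S\cap(t,M)|\le2\varepsilon(2K+4)=w/8 .
\end{equation}

There are $n$ rounds. At the start of round $j$, there are exactly $j-1$ large channels. They are unfragmented and tile an interval $(0,p)$, with $0\le p-(j-1)w\le w/4$. Let small channels leave until $|S|\ge(j+3/4)w$ for the first time. The overshoot is less than $2\varepsilon$, so $Q=S\setminus(0,p)$ satisfies $3w/2\le|Q|<2w$. Exactly one large request has thus been admitted in the round so far. By~\eqref{eq:junk}, $Q$ consists of the interval $(p,t)$, of length at least $11w/8$, and of other intervals of total length at most $w/8$.

Let the new large channel leave. The free set is then $Q$, and exactly one large request is admitted. It is too long for the other gaps and shorter than $(p,t)$. Whatever the order of the gaps, it ends inside $(p,t)$ and puts the pointer there. Let this channel leave too. The gap $(p,t)$ is now leftmost and longest, and it contains the pointer. By regularity, the next request is placed in one piece starting at $p$. This ends the round.

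In round $n$ all remaining small channels leave, since $(n+3/4)w=M$, and $Q=(p,M)$. The last channel can then be replaced any number of further times. So, if $k\ge K+3+M/\varepsilon+2n$, we can make the total number of steps exactly $k$.

The ranks in the queue of the $n$ final channels and of the final head are determined by $k$ and the first stage. At most $k+1$ large requests are revealed. Conditioned on being large, their sizes are independent and uniform. Given these sizes, the prescribed departures have probability at least $r_*^{-k}$. This proves the minorization.
\end{proof}

We use Harris' theorem as stated in~\cite[Theorem~1.2]{HM}. Let a Markov kernel $P$ and a finite function $V\ge0$ satisfy $PV\le V/2+b$. Suppose that, for some $K>4b$, the measures $P(x,\cdot)$ with $V(x)\le K$ all dominate one nonzero measure. Then $P$ has a unique invariant probability $\pi$, and $\|P^j(x,\cdot)-\pi\|_{\rm TV}\le C'(1+V(x))\rho^j$ for some $C'<\infty$ and $\rho<1$.

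Take $V=\sigma(1+W)$. Apply Proposition~\ref{prop:life} to the initial cuts, and Lemma~\ref{lem:W} to the bound $N_k\le A_1+\dots+A_k$. For $k$ a positive multiple of $42$, this gives
\[
\E_xV(X_k)\le CM^2e^{-ck/M^2}V(x)+Ck\big(1+(5/6)^kW(x)\big).
\]
For a large enough such $k=k_1$, the right side is at most $V(x)/2+b_1$, where $b_1$ depends only on $M$. Iterating, $\E_xV(X_k)\le V(x)/2+2b_1$ for all positive multiples $k$ of $k_1$. Fix $K>8b_1$, and then a multiple $k$ for which Lemma~\ref{lem:small} applies. Since $\sigma\le V$, Harris' theorem applies to the $k$-step kernel. By uniqueness, its invariant law is invariant for one step. The total variation distance to it is nonincreasing in time, so the stated bound follows.

Convergence in total variation from every state implies positive Harris recurrence. As the holding times have means $1/r\le1$, the process $(X(t))$ is positive Harris recurrent too, with stationary law proportional to $\pi(dx)/r(x)$. \qed

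\section{A Lower Bound for Scanning Algorithms}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that, for every $\alpha\in(0,1]$, every blind rule, every initial state $x$ and every $k\ge C(\alpha^{-2}+r(x))$,
\[
\P_x\big(F(t_k)\le c\alpha^{-2}\big)\le Ce^{-c/\alpha}.
\]
\end{theorem}

In the proof we may assume that $M$ exceeds any given absolute constant.

\subsection*{A Measure of Mixing}
Put $\varepsilon=1/288$ and $K=32\varepsilon^{-2}$. Divide the spectrum into \emph{cells} of equal length $\delta\in[K/M,2K/M]$. For a set $S$, let $p_j(S)$ be the fraction of cell $j$ that it covers, and put
\[
\iota(S)=\delta\sum_jp_j(S)\big(1-p_j(S)\big)\le|S| .
\]
For disjoint sets,
\begin{equation}\label{eq:iota}
\iota(S)+\iota(S')-\iota(S\cup S')=2\delta\sum_jp_j(S)p_j(S')\ge0 .
\end{equation}
Let $m$ be the value of $\iota$ on the free set, and let $f_j$ be the free fraction of cell $j$. Define
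\[
\Phi=\frac1\delta\Big(m+\sum_{\text{channels }S}\iota(S)\Big).
\]
Each cell contributes at most $1$ to $\Phi$, and it contributes $0$ if its interior has no cut. Hence $\Phi\le\sigma-1\le2F$.

By~\eqref{eq:iota}, the departure of a channel $S$ lowers $\Phi$ by $L=2\sum_jf_jp_j(S)$ and raises $m$ by at most $\iota(S)$. Since $\sum_jf_j\le1/\delta$, averaging over the departing channel gives
\begin{equation}\label{eq:dep}
L\le\frac2\delta,\qquad \E L\le\frac2{\delta r},\qquad \E\,\iota(S)\le\frac{\delta\Phi}r .
\end{equation}
The admission of a channel $S$ changes these quantities by
\begin{equation}\label{eq:admPhi}
\Delta\Phi=2\sum_jp_j(S)\big(f_j-p_j(S)\big)\ge0,\qquad \Delta m=\delta\,\Delta\Phi-\iota(S).
\end{equation}

\subsection*{The Effect of an Admission}
A \emph{test} is a comparison of the size of the head with the free bandwidth. A step has $A+1$ tests. Consider an observer who sees everything except the size of the current head, and let $\mathcal G_k$ be the observer's information after step $k$. Suppose that the initial head has been admitted, which is so after $r_0$ steps. The past then depends on the current head only through the tests it has failed. So, for the observer, its size is uniform on $(a,1)$, where $a$ is the free bandwidth at its last failed test, and $a=0$ if there was none. Between two steps, $a=h$.

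Consider a test with free bandwidth $H<2$. Lay the gaps end to end in the order that the rule would use. This identifies the free set with $(0,H)$, and a request of size $u$ receives the set $S_u$ that corresponds to $(0,u)$. Since the rule is blind, the identification does not depend on $u$.

Call a cell \emph{thick} if $f_j>1/2$, and \emph{thin} otherwise. Call $u$ \emph{good} if the corresponding point lies in a thick cell $j$ and $\varepsilon\le p_j(S_u)\le f_j-\varepsilon$. The \emph{gain} of the test is $0$ if the request is not admitted, and is
\[
\ind{u\text{ good}}+\varepsilon^{-1}\iota(S_u)
\]
if it is. A good $u$ gives $\Delta\Phi\ge2\varepsilon^2$. By~\eqref{eq:admPhi}, when $\delta\le1/(2\varepsilon)$, the test raises $\varepsilon^{-2}\Phi-\varepsilon^{-1}m$ by at least its gain.

\begin{lemma}\label{lem:gain}
Condition on the observer's information before a test. Let $p$ be the probability of admission, and let $a'$ be the value of $a$ after the test. Then the expected gain is at least $\frac12(p+\E a'-a)-9\varepsilon$.
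\end{lemma}

\begin{proof}
Put $b=\min(H,1)$. The request is admitted when $u\in(a,b)$, and $u$ has density at least $1$ on this interval. Let $v$ be the measure of the points of $(a,b)$ that lie in thin cells. There are at most $4/\delta$ thick cells. In each of them, the free points that are not good have measure at most $2\varepsilon\delta$. So a good admission has probability at least $b-a-v-8\varepsilon$.

Next, $\iota(S_u)$ is at least half the measure of the part of $S_u$ in thin cells. Integrating over the points of $(a,b)$ in thin cells gives $\int_a^b\iota(S_u)\,du\ge v^2/4$. The expected gain is thus at least
\[
b-a-8\varepsilon-v+\frac{v^2}{4\varepsilon}\ge b-a-9\varepsilon .
\]
Finally $p(1-a)=b-a$ and $\E a'=(1-p)b$, so $p+\E a'-a=b-a+p(1-b)\le2(b-a)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}
Put
\[
Z=\varepsilon^{-2}\Phi-\varepsilon^{-1}m-\tfrac12(r+h),
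\]
so that $2F\ge\varepsilon^2Z$. Let $k\ge r_0$, and let $S$ be the channel that leaves at step $k+1$. Then $Z_{k+1}-Z_k\ge Y$, where
\[
Y=(\text{total gain of the step})-\tfrac12\big(A_{k+1}-1+h_{k+1}-h_k\big)-\varepsilon^{-2}L-\varepsilon^{-1}\iota(S).
\]
Sum Lemma~\ref{lem:gain} over the tests of the step, whose mean number is at most $4$. The increments of $a$ add up to $h_{k+1}-h_k$. With~\eqref{eq:dep} and~\eqref{eq:r}, we get
\[
\E(Y\mid\mathcal G_k)\ge\frac12-36\varepsilon-\frac{2}{\varepsilon^2\delta r_k}-\frac{\delta\Phi_k}{\varepsilon r_k}\ge\frac14-\frac{\delta\Phi_k}{\varepsilon r_k}.
\]
If $Z_k\le c_1M^2$, then $\Phi_k\le c_1M^2+1+r_k$, and the last term is at most $4K\varepsilon^{-1}(c_1+1/M)$. So, for a small absolute $c_1$ and large $M$, we have $\E(Y\mid\mathcal G_k)\ge1/8$ on $\{Z_k\le c_1M^2\}$.

In every state, $|Y|\le C(1+A_{k+1}+L)$, with $L\le M$ and $\E(L\mid\mathcal G_k)\le1$. Lemma~\ref{lem:adm} then gives
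\[
\E\big(e^{|Y|/M}\mid\mathcal G_k\big)\le C,\qquad \E\big(Y^2e^{|Y|/M}\mid\mathcal G_k\big)\le CM .
\]
Take $\lambda=c_2/M$ with a small absolute $c_2$. By Taylor's formula, $\E(e^{-\lambda Y}\mid\mathcal G_k)\le1-\lambda/16$ on $\{Z_k\le c_1M^2\}$. Hence
\[
\E_xe^{-\lambda Z_{k+1}}\le(1-\lambda/16)\,\E_xe^{-\lambda Z_k}+Ce^{-\lambda c_1M^2}.
\]
After step $r_0$ there are $A_1+\dots+A_{r_0}$ channels, so $\E_xe^{-\lambda Z_{r_0}}\le Ce^{C\lambda r_0}$. For $k\ge C(M^2+r_0)$, iteration yields $\E_xe^{-\lambda Z_k}\le CMe^{-\lambda c_1M^2}$. Therefore $\P_x(Z_k\le c_1M^2/2)\le CMe^{-c_1c_2M/2}$, which proves the theorem. \qed

\begin{corollary}\label{cor}
For every blind regular rule and every $\alpha\in(0,1]$,
\[
\E_\pi e^{c\alpha^2\sigma}\le C,\qquad \pi(F\le c\alpha^{-2})\le Ce^{-c/\alpha},\qquad c\alpha^{-2}\le\E_\pi F\le C\alpha^{-2}.
\]
\end{corollary}

\begin{proof}
Let $k\to\infty$ in Theorems~\ref{thm:upper} and~\ref{thm:lower}, using Theorem~\ref{thm:erg} and truncation. When $\alpha$ is bounded away from $0$, the lower bound on the mean follows from $F\ge1$.
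\end{proof}

\section{A Limit Law for Linear Scan}\label{sec:limit}

\begin{theorem}\label{thm:limit}
Under Linear Scan there is a constant $\beta\in(0,\infty)$, given by~\eqref{eq:beta} below, such that
\[
\lim_{\alpha\to0}\E_\pi\big|\alpha^2F-\beta\big|^p=0\qquad\text{for every }1\le p<\infty .
\]
\end{theorem}

The proof separates three time scales. The free set is renewed in $O(1)$ steps, the channels in $O(M)$ steps, and the cuts in $O(M^2)$ steps. Unless an initial state is specified, $(X_k)_{k\in\mathbb Z}$ is the stationary chain under LS, and limits are taken as $M\to\infty$. Let $D_k$ be the number of cuts that die at step $k$, and $n_k$ the number of fragments of the departing channel.

\subsection*{Estimates in the Stationary Regime}

\begin{lemma}\label{lem:sizes}
Under $\pi$, the channel sizes followed by the size of the head are distributed as an i.i.d.\ uniform sequence stopped when its sum exceeds $M$. Given the channels, $u$ is uniform on $(h,1)$.
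\end{lemma}

\begin{proof}
Start by filling an empty spectrum. List the channel sizes and then the whole queue. This list is i.i.d.\ uniform, and a step deletes one of its first $r$ entries, chosen uniformly. Given the new list and the deleted size, every admissible place of reinsertion gives the same $r$. There are $r$ such places, each of weight $1/r$. So the new list is again i.i.d.\ uniform. The second property holds at every step, as explained in Section~\ref{sec:lower}. Both pass to $\pi$ by Theorem~\ref{thm:erg}.
\end{proof}

In particular $r_0/M\to2$, fixed deviations have probability exponentially small in $M$, and the empirical law of the channel sizes tends to the uniform law. Almost surely each admission creates a cut. Since $r$ and $\sigma$ are stationary and integrable, $\E A_1=\E D_1=1$. Also $\E W_0\le12$, by Lemma~\ref{lem:W}.

\begin{lemma}\label{lem:ui}
The variables $G_0/M$ and $n_1/M$ are uniformly integrable as $M\to\infty$. For $\kappa<1/2$, the expected number of cuts within distance $\kappa M$ of an end of the spectrum is at most $C\kappa^{1/4}M^2+C$.
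\end{lemma}

\begin{proof}
We use two observations.

(a) Mark some cuts at birth, in a stationary way, at mean rate $b$ per step. Summing~\eqref{eq:life} over $k$ and using $\E(A_1W_1)\le C$ shows that the mean number of living marked cuts is at most $CM^2b+C$. Marked cuts die at mean rate $b$.

(b) Before each test of step $1$, let the observer name a set of sizes of measure at most $v$, where $v$ is determined by the channels of $X_0$ and the departing channel. Then the mean number of requests admitted with a size in the named set is at most $4\sqrt{\E v}$. Indeed, let $0<\gamma\le1$. Requests larger than $1-\gamma$ are revealed, and hence admitted, at mean rate $\gamma$. At each test, the conditional density of $u$ on $(0,1-\gamma)$ is at most $1/\gamma$. This gives the bound $\gamma+4\E v/\gamma$, and we optimize over $\gamma$; the claim is trivial if $\E v>1/4$.

Each gap has a cut at one of its ends, and distinct gaps share no end. So $\E(G_0/r_0)\le\E D_1=1$. By Corollary~\ref{cor}, $\E(\sigma_0;\,r_0>20M)\to0$. Hence $\E G_0\le CM$. Also $\E n_1=\E(F_0/r_0)\le CM$.

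Fix $\varepsilon>0$, and mark a cut if it is born within $\varepsilon/M$ of an end of the gap that it splits. There are at most $G_0+n_1$ gaps at any test of step $1$, so (b) gives $b\le C\sqrt\varepsilon$. Call a piece \emph{short} if its length is less than $\varepsilon/M$. The younger end of a short piece is a marked cut. A channel has at most $M/\varepsilon$ pieces that are not short, and so has the free set of $X_0$. By (a), the departing channel has on average at most $C\sqrt\varepsilon M+C/M$ short fragments. Also by (a), the number of short gaps divided by $r_0$ has mean at most $b$. So each of $G_0/M$ and $n_1/M$ is at most $1/\varepsilon$ plus a nonnegative variable of mean at most $C\sqrt\varepsilon+o(1)$. This proves uniform integrability.

Now mark instead the cuts born in the two end zones. Bandwidth in these zones is released, and hence allocated, at mean rate at most $4\kappa$ per step. Let $g$ be the free bandwidth to the left of $M-\kappa M$. A request that creates a marked cut takes at least $\sqrt\kappa$ from the zones, unless its size is in $(0,\sqrt\kappa)\cup(g,g+\sqrt\kappa)$. By (b), $b\le4\sqrt\kappa+C\kappa^{1/4}$, and (a) concludes.
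\end{proof}

\subsection*{The Local Chain}
Fix a \emph{level} $y\in(0,M)$. The \emph{type} of a channel at this level is $(s,\ell)$, where $s$ is its size and $\ell$ is its bandwidth in $(0,y)$. Types lie in $\mathcal T=\{0\le\ell\le s\le1\}$. Let $g$ be the free bandwidth in $(0,y)$. Under LS, a step acts on $(g,h,u)$ as follows.
\begin{enumerate}
\item The departing type $(s,\ell)$, called the \emph{input}, changes $(g,h)$ to $(g+\ell,h+s)$.
\item As long as $u\le h$, the type $(u,\min(u,g))$ is \emph{output}, $(g,h)$ changes to $((g-u)^+,h-u)$, and $u$ is replaced by a new uniform variable.
\end{enumerate}
An admission with $u>g$ is a \emph{crossing}. The \emph{record} of a step is its list of outputs, with the crossings indicated.

For $z\in(0,1)$, let $\mathcal P_z$ be the compact set of laws on $\mathcal T$ under which $s$ is uniform and $\ell$ has mean $z/2$. The \emph{local chain} driven by $\nu\in\mathcal P_z$ is the above recursion on $\{0\le g\le h\le u\le1\}$, with i.i.d.\ inputs of law $\nu$.

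This chain forgets its initial state quickly. Put $\kappa=(1-z)/6$. Since $s-\ell$ has mean $3\kappa$, we have $\nu(s-\ell>2\kappa)\ge\kappa$. From any state, one step makes $d<\kappa$ with probability at least $\kappa/2$. If $d\ge\kappa$, it suffices that $s\in(d-\kappa,d)$. Otherwise it suffices that $s-d\in(0,1/2)$ and that the next size is in $(s-d,s-d+\kappa)$.

Let the following input have $s-\ell>2\kappa$. The head is admitted and leaves free bandwidth $w\in(\kappa,1]$. Let the next size lie in $(w-\kappa,w)$, and let the one after it be blocked. The step then ends with $h<\kappa$. As $h-g$ can decrease only at a crossing, a crossing has occurred, and $g=0$. We have shown:
\begin{equation}\label{eq:doeblin}
\parbox{0.84\textwidth}{the two-step kernel, restricted to paths with a crossing, dominates $\kappa^2/2$ times Lebesgue measure on $\{g=0,\ 0<h<\kappa,\ h<u<1\}$.}
\end{equation}
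So the local chain has a unique stationary law $\lambda_\nu$. The distance to stationarity and the tail of the time to the next crossing decay geometrically. These bounds are uniform in the initial state, and in $\nu\in\mathcal P_z$ for $z$ in a compact subset of $(0,1)$.

The new state is a continuous function of the old state, the input and the sizes, except at ties $u=h$. The record is continuous except at ties $u=h$ or $u=g$. For a head revealed during the run, both ties have probability zero, since the values with which it is compared are determined by the inputs and the earlier sizes. For the initial head, a tie $u=h$ has probability zero because $s$ is uniform. Consequently the kernel is weakly continuous in the state and in $\nu$, and the stationary law of any finite sequence of records is continuous in $\nu$.

Let $\Theta\nu$ be the mean counting measure of the outputs of one stationary step. It is continuous in $\nu$, by the above and the tail bound of Lemma~\ref{lem:adm}. For a finite signed measure $\xi$ on $\mathcal T$, put
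\[
\|\xi\|=\sup\Big\{\int\xi(ds,d\ell)\int_0^\ell\psi(s,t)\,dt:\ \psi\text{ continuous},\ |\psi|\le1\Big\}.
\]
For $\nu,\nu'\in\mathcal P_z$ we have $\|\nu-\nu'\|=\iint|\nu(\ell>t\mid s)-\nu'(\ell>t\mid s)|\,dt\,ds$. This equals $\E|\ell-\ell'|$ for the coupling $(s,\ell,\ell')$ by conditional quantiles, and it vanishes only if $\nu=\nu'$.

\begin{lemma}\label{lem:local}
If $\nu,\nu'\in\mathcal P_z$ are distinct, then $\|\Theta\nu-\Theta\nu'\|<\|\nu-\nu'\|$.
\end{lemma}

\begin{proof}
Drive two local chains with the coupled inputs, the same $(h,u)$ and the same request sizes. The joint chain is Feller on a compact space, so it has a stationary version. At an admission,
\[
|g-g'|=|\min(u,g)-\min(u,g')|+|(g-u)^+-(g'-u)^+| .
\]
By stationarity, the mean total discrepancy between the outputs of a step is therefore
\[
\E|g-g'+\ell-\ell'|-\E|g-g'| .
\]
This quantity bounds $\|\Theta\nu-\Theta\nu'\|$. It is less than $\E|\ell-\ell'|$ if $(g-g')(\ell-\ell')<0$ with positive probability. The input is independent of the state, and $\ell-\ell'$ takes both signs, as it has mean zero and is not identically zero. So it suffices to show that $\P(g\ne g')>0$. By~\eqref{eq:doeblin}, an input with $\ell\ne\ell'$ and $s<1$ finds $d>s$ with positive probability, and then causes no admission. If $g=g'$ before this step, then $g\ne g'$ after it. Hence $g=g'$ cannot hold almost surely.
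\end{proof}

\subsection*{The Distribution of Types}
Let $\nu(x,y)$ be the empirical law of the types at level $y$ in the state $x$.

\begin{lemma}\label{lem:window}
Fix $j\ge1$ and a compact set $I\subset(0,1)$. There are numbers $\varepsilon_L\to0$ with the following property. For a sequence $M\to\infty$, take deterministic initial states $x$ and levels $y$ such that $\nu(x,y)\to\nu\in\mathcal P_z$, with $z\in I$.
\begin{enumerate}
\item Every weak limit of the law of the records of steps $L+1,\dots,L+j$ is within $\varepsilon_L$, in total variation, of the law of $j$ records of the local chain started from $\lambda_\nu$.
\item Suppose that a designated initial channel has a type converging to $\tau$. It leaves at step $L+1$ with probability $(1+o(1))/r_0$. Given this event, (1) holds with the first of the $j$ inputs replaced by $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Pass to a subsequence along which the initial $(g,h,u)$ converges. We have $r_0\to\infty$, and the number of admissions in $L+j$ steps is tight. So these steps can be coupled, with probability tending to $1$, with steps whose inputs are drawn independently from $\nu(x,y)$. In (2), the conditioning weights the run without the designated departure by $r_L^{-1}\prod_{k<L}(1-1/r_k)$. Multiplied by $r_0$, this weight is bounded and tends to $1$ in probability.

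The continuity noted above now applies to the records of steps $L+1,\dots,L+j$, outside the event that the initial head is still waiting after step $L$. By~\eqref{eq:doeblin}, the probability of that event and the distance from $\lambda_\nu$ after $L$ steps tend to $0$ uniformly as $L\to\infty$.
\end{proof}

Since the lemma holds along every such sequence, compactness makes it uniform over the states, levels and designated channels for which $\nu(x,y)$ is close to $\bigcup_{z\in I}\mathcal P_z$.

\begin{proposition}\label{prop:mf}
The map $\Theta$ has a unique fixed point $\nu_z$ in $\mathcal P_z$. It is continuous in $z$, and $\nu(X_0,zM)\to\nu_z$ in probability, uniformly for $z$ in compact subsets of $(0,1)$.
\end{proposition}

\begin{proof}
Fix $z$ and put $\rho^M_t=\nu(X_{\lfloor2Mt\rfloor},zM)$. Step $k$ changes the empirical law by at most $C(1+A_k)/M$ in total variation. So these processes are tight, and every limit $(\rho_t)$ is continuous and stationary. By Lemma~\ref{lem:sizes}, and because the mean of $\ell$ is $(zM-g)/r$, the limit takes values in $\mathcal P_z$.

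Let $f$ be continuous on $\mathcal T$, and extend $\nu\mapsto\Theta\nu(f)$ continuously from $\mathcal P_z$ to all laws. At step $k$, the sum of $f$ over the channels gains the sum $O_k$ of $f$ over the outputs, and loses the value of $f$ at the input. Given $X_{k-1}$, the loss has mean $\nu(X_{k-1},zM)(f)$. By Lemmas~\ref{lem:window} and~\ref{lem:adm},
\[
\lim_{L\to\infty}\limsup_{M\to\infty}\E\big|\E(O_{k+L+1}\mid X_k)-\Theta\nu(X_k,zM)(f)\big|=0 .
\]
The variables $O_{k+L+1}-\E(O_{k+L+1}\mid X_k)$ have bounded variance and are uncorrelated at lags larger than $L$. So a sum of $O(M)$ of them is $o(M)$ in probability. The same holds for the centered losses. Since $r_k/M\to2$, every limit satisfies $\frac d{dt}\rho_t(f)=\Theta\rho_t(f)-\rho_t(f)$. In particular,
\begin{equation}\label{eq:ode}
\rho_1=e^{-1}\rho_0+\int_0^1e^{t-1}\,\Theta\rho_t\,dt .
\end{equation}

Let $\rho$ and $\rho'$ be independent limits, possibly along different subsequences. Subtract their equations~\eqref{eq:ode}, take norms, and use stationarity. This gives $\E\|\rho_0-\rho_0'\|\le\E\|\Theta\rho_0-\Theta\rho_0'\|$. By Lemma~\ref{lem:local}, $\rho_0=\rho_0'$ almost surely. Being independent, both equal one deterministic law $\nu_z$. It is a fixed point by~\eqref{eq:ode}, and the only one by Lemma~\ref{lem:local}.

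Finally, moving the level from $zM$ to $z'M$ changes $\ell$ by at most $2|z-z'|$ on average over the channels. This gives both the continuity and the uniformity.
\end{proof}

\subsection*{The Sides of a Cut}
A cut at $y$ has two \emph{sides}, left and right. Each is free or occupied, according to the adjacent piece. An occupied side has the type, at level $y$, of the channel that occupies it. The side is \emph{released} when that channel leaves. Unless the cut dies first, the side is then \emph{captured} by the next crossing at level $y$, almost surely.

This suggests the following definitions. Start the local chain driven by $\nu_z$ from $\lambda_{\nu_z}$, and replace its first input by $\tau$. Let $N$ be the number of steps completed before the step of the first crossing, and let $\tau'$ be the output of that crossing. Put
\[
K_z(\tau,\cdot)=\P(\tau'\in\cdot),\qquad T(z,\tau)=\E N .
\]
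By~\eqref{eq:doeblin} and the remarks after it, both are continuous in $(z,\tau)$, the first in the weak sense. Moreover $T(z,(s,\ell))\ge\lambda_{\nu_z}(d>s)>0$ for $s<1$.

\begin{lemma}\label{lem:K}
The kernel $K_z$ has a unique invariant law $\omega_z$.
\end{lemma}

\begin{proof}
After an input with $\ell>0$, the next crossing almost surely outputs a type with $0<\ell<s$. So $\nu_z=\Theta\nu_z$ gives positive mass to such types. With $\kappa$ as in~\eqref{eq:doeblin}, choose $a\in(0,\kappa)$ such that $\nu_z(\ell>4a,\ s-\ell>2a)>0$. Call such inputs \emph{wide}.

From any $\tau$, the size of $\tau'$ is less than $a$ with probability bounded below. Indeed, let the initial head be smaller than $a$, let the second input be wide, and let all sizes revealed in the first two steps lie in $(a/2,a)$. The second step ends with $h<a$, so a crossing has occurred by then.

Now let $\tau$ have size less than $a$. By~\eqref{eq:doeblin}, the initial state has $g=0$, $h<a$ and $2a<u<3a$ with positive probability. Then $\tau$ causes no admission. Let the next input be wide. The head is admitted without crossing, and it leaves $g\in(a,1)$ and $h-g>2a$. Let the next size lie in $(g-a,g)$, and the one after it in $(a,2a)$. The latter is the first crossing. This shows that $K_z(\tau,\cdot)$ dominates a fixed positive multiple of Lebesgue measure on $(a,2a)\times(0,a)$. Hence $K_z^2$ satisfies Doeblin's condition.
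\end{proof}

Define
\begin{equation}\label{eq:beta}
\overline T(z)=\int T(z,\tau)\,\omega_z(d\tau),\qquad q(z)=\nu_z(\ell=s),\qquad
\beta=2\int_{(0,1)}\frac{dq(z)}{\overline T(z)} .
\end{equation}
The function $\overline T$ is continuous, by the uniqueness of $\omega_z$, and it is positive because $\omega_z(s=1)=0$. A cut is born to the left of $y$ exactly at the admissions that do not cross $y$. By Lemma~\ref{lem:window} and Proposition~\ref{prop:mf}, $q(z)$ is therefore the limiting birth rate of cuts in $(0,zM)$. In particular $q$ is nondecreasing.

\subsection*{Proof of Theorem~\ref{thm:limit}}
Define random measures on $(0,1)$ and on $(0,1)\times\mathcal T$ by
\[
\mu_k=\frac1{M^2}\sum_{\text{cuts }y\text{ of }X_k}\delta_{y/M},\qquad
\Gamma_k=\frac1{M^2}\sum_{\text{occupied sides of }X_k}\delta_{(y/M,\ \text{type})} .
\]
By Corollary~\ref{cor} and Lemma~\ref{lem:ui}, they are tight as random finite measures on these spaces, and their masses have bounded moments of all orders. Let $(\mu,\Gamma)$ be a limit in law of $(\mu_0,\Gamma_0)$ along a subsequence. There are at most $2G_0$ free sides, so the first marginal of $\Gamma$ is $2\mu$. We show that $\mu=2\,dq/\overline T$ almost surely.

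Let $\varphi$ and $f$ be continuous functions with compact support, on $(0,1)$ and $(0,1)\times\mathcal T$ respectively. Let $\chi$ be bounded and Lipschitz, and put $Y_k=\chi(\mu_k(\varphi))$ and $Y=\chi(\mu(\varphi))$. In this proof, constants may depend on $\varphi$, $f$ and $\chi$. We have $|Y_k-Y_{k-1}|\le C(A_k+D_k)/M^2$.

Let $\mathsf B(\varphi)$, $\mathsf D(\varphi)$ and $\mathsf F(\varphi)$ be the sums of $\varphi(y/M)$ over the cuts born at step $1$, the cuts that die at step $1$, and the free sides of $X_0$. Let $\mathsf R(f)$ and $\mathsf C(f)$ be the sums of $f$ over the sides released at step $1$, with their old types, and over the sides newly occupied at step $1$, with their new types.

\medskip\noindent\emph{First step: averaging over the free set.} We claim that
\begin{align}
\E\big(Y_0\mathsf B(\varphi)\big)&\to\E(Y)\textstyle\int\varphi\,dq,\label{eq:B}\\
M^{-1}\E\big(Y_0\mathsf F(\varphi)\big)&\to\tfrac12\E\big(Y\,\Gamma(\varphi T)\big),\label{eq:F}\\
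M^{-1}\E\big(Y_0\mathsf C(f)\big)&\to\tfrac12\E\big(Y\,\Gamma(Kf)\big),\label{eq:C}
\end{align}
where $Kf(z,\tau)=\int f(z,\tau')K_z(\tau,d\tau')$. Fix integers $L'>L\ge1$. The variables $\mathsf B(\varphi)$, $\mathsf F(\varphi)/M$ and $\mathsf C(f)/M$ are bounded by $C(A_1+G_0/M+n_1/M)$, which is uniformly integrable. Also $Y_0-Y_{-L'}\to0$ in probability. So we may replace $Y_0$ by $Y_{-L'}$ and condition on $X_{-L'}$.

For~\eqref{eq:B}, approximate $\varphi$ uniformly by step functions. Apply Lemma~\ref{lem:window}(1) and Proposition~\ref{prop:mf} at their finitely many jump points, and let $L'\to\infty$.

For the other two limits, fix $z^*<1$ to the right of both supports. A crossing at level $z^*M$ captures every free side to its left. The probability that none occurs in steps $-L+1,\dots,0$ tends to $0$ when $M\to\infty$ and then $L\to\infty$, by Lemma~\ref{lem:window} and~\eqref{eq:doeblin}. Since $G_0/M$ is uniformly integrable, the sides that stay free throughout these steps contribute nothing in this double limit.

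We replace the remaining contributions by sums over the sides occupied in $X_{-L'}$. In $\mathsf F$, count such a side if its channel leaves at a step $-j$, with $0\le j<L$, and no crossing at its level occurs in steps $-j,\dots,0$. In $\mathsf C$, count it if its channel leaves at a step $1-j$, with $0\le j\le L$, and the next crossing at its level occurs in step $1$.

The replacement makes two kinds of error. The first comes from the cuts that are born or die in steps $-L'+1,\dots,1$. Their mean number is $O(L')$, which is negligible after division by $M$. The second arises only if a channel admitted during these steps also leaves during them. That event has probability $O(1/M)$ for fixed $L'$. All the sums are bounded by $C(A_1+G_0+n_{-L+1}+\dots+n_1)$, so this error is negligible by Lemma~\ref{lem:ui}.

Now apply Lemma~\ref{lem:window}(2) to each side, at its own level, with its channel designated. Proposition~\ref{prop:mf} makes this possible for all sides in the supports at once, on an event of probability tending to $1$. A side with position $z=y/M$ and type $\tau$ makes conditional mean contributions
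\[
\frac{\varphi(z)}{r_{-L'}}\sum_{j<L}\P(N>j)\qquad\text{and}\qquad
\frac1{r_{-L'}}\sum_{j\le L}\E\big(f(z,\tau');\,N=j\big).
\]
The errors, multiplied by $r_{-L'}$, vanish uniformly when $M\to\infty$ and then $L'\to\infty$. Sum over the sides, use $M/r_{-L'}\to1/2$, and finally let $L\to\infty$. This proves~\eqref{eq:F} and~\eqref{eq:C}.

\medskip\noindent\emph{Second step: averaging over the types.} We have $M^2(\Gamma_1(f)-\Gamma_0(f))=\mathsf C(f)-\mathsf R(f)$. Stationarity of $Y_k\Gamma_k(f)$ gives
\[
M^{-1}\E\big(Y_0(\mathsf C(f)-\mathsf R(f))\big)=-M\,\E\big((Y_1-Y_0)\Gamma_1(f)\big).
\]
The right side is at most $CM^{-3}\E((A_1+D_1)\sigma_1)$ in absolute value. This tends to $0$: the event $\{\sigma_1\le M^{5/2}\}$ contributes $O(M^{-1/2})$, and its complement is negligible by Corollary~\ref{cor} and $A_1+D_1\le\sigma_0+\sigma_1$. Since $\E(\mathsf R(f)\mid X_0)=M^2\Gamma_0(f)/r_0$, relation~\eqref{eq:C} yields
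\[
\E\big(Y\,\Gamma(Kf)\big)=\E\big(Y\,\Gamma(f)\big).
\]
For $\chi\ge0$, the finite measure $\E(Y\Gamma)$ is thus invariant under $K$, which preserves $z$. By Lemma~\ref{lem:K}, its conditional law of $\tau$ given $z$ is $\omega_z$. By linearity, for every $\chi$,
\begin{equation}\label{eq:avg}
\E\big(Y\,\Gamma(\varphi T)\big)=2\,\E\big(Y\mu(\varphi\overline T)\big).
\end{equation}

\medskip\noindent\emph{Third step: balance of births and deaths.} Let $\Xi$ be a primitive of $\chi$. We have $M^2(\mu_1(\varphi)-\mu_0(\varphi))=\mathsf B(\varphi)-\mathsf D(\varphi)$. Stationarity of $\Xi(\mu_k(\varphi))$ and Taylor's formula give
\[
\big|\E\big(Y_0(\mathsf B(\varphi)-\mathsf D(\varphi))\big)\big|\le C\,\E\Big((A_1+D_1)\min\Big(1,\frac{A_1+D_1}{M^2}\Big)\Big).
\]
Since $D_1\le2G_0$ and $\E(D_1\mid X_0)\le4G_0/M$, the right side is at most
\[
CM^{-2}+C\,\E\big((G_0/M)\min(1,G_0/M^2)\big),
\]
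which tends to $0$ by Lemma~\ref{lem:ui}. Moreover $\E(\mathsf D(\varphi)\mid X_0)=\mathsf F(\varphi)/r_0$. Combining this with~\eqref{eq:B}, \eqref{eq:F} and~\eqref{eq:avg}, we obtain
\[
\E\Big(\chi(\mu(\varphi))\Big(\int\varphi\,dq-\frac12\mu(\varphi\overline T)\Big)\Big)=0 .
\]

The choice $\chi=1$ gives $\E\mu=2\,dq/\overline T$. Truncations of the identity then give $\operatorname{Cov}(\mu(\varphi),\mu(\varphi\overline T))=0$ for every $\varphi$. Let $\mathcal C=\E(\mu\otimes\mu)-\E\mu\otimes\E\mu$, a symmetric finite signed measure. By polarization, the measure $(\overline T(z)+\overline T(z'))\,\mathcal C(dz,dz')$ is zero. As $\overline T>0$, we get $\mathcal C=0$, so $\mu$ is deterministic and equal to $2\,dq/\overline T$.

This holds for every subsequential limit. Hence $\sigma_0/M^2\to\beta$ in probability, and so does $F_0/M^2$, because $\E G_0\le CM$. Corollary~\ref{cor} gives convergence in every $L^p$ and shows that $0<\beta<\infty$. \qed

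\section{Conclusions}\label{sec:conc}
With uniform requests and a saturated queue, no scanning rule produces more than order $\alpha^{-2}$ fragments on average in the long run, and no blind rule produces fewer. A rule can improve on this order only by using the size of a request when it chooses the gaps. Under Linear Scan, Theorem~\ref{thm:limit} and Lemma~\ref{lem:sizes} also show that the stationary number of fragments per channel is asymptotic to $\beta/(2\alpha)$ in probability. This is the linear growth observed in~\cite{CRSTZ}.

Several questions remain open. We have no closed form for $\beta$. The limit law is proved only for Linear Scan, since it relies on the closed recursion for the bandwidth to the left of a level. The Normal fluctuations suggested by the experiments of~\cite{CRSTZ} are not established here. Finally, we have not determined the least fragmentation that rules using the request size can achieve.

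\end{document}
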